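\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{Simultaneous BOMP/BOLS Can Have Arbitrary Success Curves in the Data Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the success probability of greedy joint block-sparse recovery can depend on the number $E$ of measurement vectors, when the matrix and the support are fixed and the nonzero signal entries are i.i.d.\ Gaussian. We treat simultaneous block orthogonal matching pursuit (S-BOMP), simultaneous block orthogonal least squares (S-BOLS) and its fast version (FS-BOLS). Each success probability converges as $E\to\infty$, and up to an arbitrarily small uniform error this is the only constraint. Given any three convergent sequences in $[0,1]$ and any block length $d\ge2$, we construct one matrix on which the three algorithms follow the three sequences at every $E$. For $d=1$ the last two algorithms coincide, and two sequences can be prescribed. The matrix has orthonormal blocks and arbitrarily small coherence, no noise is needed, and its size is polynomial in the number of prescribed values. In the opposite direction, we show that at block sparsity $k$ every noiseless success curve is $kd$-Lipschitz in $\ln E$ for $E\ge2kd$. Hence the sparsity must grow polynomially in any such construction.
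\end{abstract}

\section{Introduction}

\IEEEPARstart{J}{oint} sparse recovery, or the multiple measurement vector (MMV) problem, asks for a matrix $\mb X\in\R^{N\times E}$ with few nonzero rows, given
\begin{equation}\label{model}
\mb Y=\mb D\mb X+\mb N .
\end{equation}
Here $\mb D\in\R^{M\times N}$ is known and $\mb N$ is noise. In the block MMV (BMMV) model, the nonzero rows fill $k$ blocks of length $d$. The number $E$ is called the data volume.

Greedy algorithms build the support one atom or one block at a time \cite{TGS,EKB}. Lu, Wang and Chen \cite{LWC} study three of them for the BMMV model: simultaneous block orthogonal matching pursuit (S-BOMP), simultaneous block orthogonal least squares (S-BOLS), and a fast variant (FS-BOLS). Two features of their analysis motivate this paper. First, their sufficient condition for recovering i.i.d.\ Gaussian signals is a \emph{window} $\underline E\le E\le\overline E$, common to the three algorithms, whose upper end they attribute to noise \cite[Theorem 5]{LWC}. Second, they argue that S-BOLS and FS-BOLS become equivalent as the coherence vanishes \cite[Proposition 2]{LWC}. It is natural to ask what the set of reliable data volumes really looks like. Is it an interval? Do the three algorithms share it when the coherence is small? More generally, \emph{which functions of $E$ occur as their success probabilities?}

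Earlier average-case analyses give one-sided information. Under incoherence or isometry conditions, the works \cite{GRSV,ER,DLJH} bound the failure probability of simultaneous OMP by quantities that decay exponentially in $E$. Some limits of additional data are also known. In the worst case, simultaneous OMP cannot exploit the rank of $\mb X$ \cite{DE}. An extra measurement vector may leave the information-theoretic limit unchanged \cite{JR}. Decoding the columns separately becomes less reliable as $E$ grows, since every column must be decoded \cite{BF}.

The closest work we know is in learning theory. Loog, Viering and Mey \cite{LVM} show that the risk of standard learners need not be monotone in the sample size. Chen, Min, Belkin and Karbasi \cite{CMBK} design feature distributions for which the risk of minimum-norm regression has a prescribed pattern of ascents and descents in the number of features. The idea of prescribing a performance curve is theirs. To our knowledge, the possible success curves of a joint sparse recovery algorithm have not been described.

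This paper makes the following contributions.
\begin{enumerate}
\item We determine the uniform closure of the set of success curves. It consists of all convergent sequences in $[0,1]$. In particular, the reliable volumes can form any finite or cofinite set, even without noise.
\item We show that for $d\ge2$ the three curves can be prescribed independently on a single matrix with orthonormal blocks and arbitrarily small coherence.
\item We show that prescribing the first $n$ values takes only dimensions polynomial in $n$, and that $kd\ge n/2$ is needed for a jump of height $1/2$ between $n$ and $n+1$.
\item We identify $\ln E$ as the scale on which success curves vary. Every curve is Lipschitz in $\ln E$ for large $E$, and the cost of prescribing values at well separated volumes does not depend on how large they are.
\end{enumerate}

Section~\ref{S2} fixes the setting. Section~\ref{S3} constructs matrices with prescribed curves, and Section~\ref{S4} gives the constraints that all curves obey. Section~\ref{S5} concludes. The longer proofs are in the Appendix.

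\section{Preliminaries}\label{S2}

\subsection{Notations}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\otimes$ for the Kronecker product. The $j$-th block of $d$ columns of $\mb D$ is $\mb D_{[j]}$, and the $j$-th block of $d$ rows of $\mb X$ is $\mb X_{<j>}$. For a set $\Theta$ of block indices, $\mb D_\Theta$ and $\mb X_\Theta$ collect the corresponding blocks, and $\mb P^\perp_\Theta$ projects onto ${\rm span}(\mb D_\Theta)^\perp$. A \emph{standard} Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries, and $\chi_n$ is the norm of a standard Gaussian vector in $\R^n$. The symbol $\poly(x)$ denotes a quantity at most $(2x)^C$ for an absolute constant $C$. Throughout, $m=dE$.

\subsection{BMMV Model}

The matrix $\mb D$ has unit-norm columns, and the support $\Omega$ is a fixed set of $k$ block indices. Blocks in $\Omega$ are \emph{correct}, and the others are \emph{wrong}. The matrix $\mb X_\Omega$ is standard Gaussian, the other rows of $\mb X$ vanish, and $\mb N$ is independent of $\mb X$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. We take $\sigma=0$ unless stated otherwise.

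The \emph{state} of an algorithm is the set $\Theta$ of blocks selected so far. For $j\notin\Theta$, put $\tilde{\mb D}_{[j]}=\mb P_\Theta^\perp\mb D_{[j]}$ and $\mb G_j=\tilde{\mb D}_{[j]}\T\tilde{\mb D}_{[j]}$, and let $\diag(\mb G_j)$ be the diagonal part of $\mb G_j$. Define the scores
\begin{equation}\label{scores}
s_1(j)=\|\tilde{\mb D}_{[j]}\T\mb Y\|,\quad
s_2(j)=\|\mb G_j^{-1/2}\tilde{\mb D}_{[j]}\T\mb Y\|,\quad
s_3(j)=\|\diag(\mb G_j)^{-1/2}\tilde{\mb D}_{[j]}\T\mb Y\|,
\end{equation}
using pseudoinverses where necessary. Algorithm $a\in\{1,2,3\}$ starts from $\Theta=\emptyset$ and adds a maximizer of $s_a$ in each iteration. Algorithm 1 is S-BOMP. Algorithm 2 is S-BOLS, because $s_2(j)^2$ is the decrease in residual energy caused by selecting $j$. Algorithm 3 is FS-BOLS \cite{LWC}.

A \emph{run} is a sequence of selections obtained under some resolution of ties. It \emph{succeeds} if its first $k$ selections are correct.

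We use three elementary facts. First, if $g_-\mb I\preceq\mb G_j\preceq g_+\mb I$ with $g_->0$, then
\begin{equation}\label{compare}
s_1(j)/\sqrt{g_+}\le s_a(j)\le s_1(j)/\sqrt{g_-},\qquad a=2,3 .
\end{equation}
Second, if $\mb Y=\mb D_\Omega\mb X_\Omega$ and $\Theta\subsetneq\Omega$, then
\begin{equation}\label{lower}
\max_{j\in\Omega\setminus\Theta}s_1(j)\ge\sigma_{\min}^2(\mb D_\Omega)\min_{j\in\Omega}\|\mb X_{<j>}\| .
\end{equation}
Indeed, with $S=\Omega\setminus\Theta$ we have $\sum_{j\in S}s_1(j)^2=\|\mb D_S\T\mb P_\Theta^\perp\mb D_S\mb X_S\|^2\ge\sigma_{\min}^4(\mb D_\Omega)\|\mb X_S\|^2$. So if $\mb D_\Omega$ has full column rank, then almost surely no block of score zero is selected at such a state. Third, a centered Gaussian vector $\mb z\in\R^n$ with covariance $\succeq\mb I$ satisfies
\begin{equation}\label{smallball}
\Pr(\|\mb z\|\le x\sqrt n)\le2x,\qquad x>0,
\end{equation}
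by the Chernoff bound $\Pr(\chi_n\le x\sqrt n)\le(\sqrt e\,x)^n$.

\subsection{Useful Definitions}

\begin{definition}[Coherence \cite{EKB}]
The coherence $\mu$ is the largest absolute inner product of two distinct columns. The sub-coherence $\nu$ is the same maximum over pairs in a common block. The block-coherence is $\mu_B=d^{-1}\max_{i\ne j}\|\mb D_{[i]}\T\mb D_{[j]}\|_2$. If $\nu=0$, then $\mu\le d\mu_B$.
\end{definition}

\begin{definition}[Success curves]
The success curve $p_a(E)$ is the probability that algorithm $a$ succeeds at data volume $E$, with ties resolved in favor of the smallest index. The \emph{classes} of algorithms are $\{1\},\{2\},\{3\}$ if $d\ge2$. If $d=1$, then $s_2=s_3$ and the classes are $\{1\},\{2,3\}$. A triple indexed by $a$ is \emph{admissible} if it is constant on classes.
\end{definition}

The construction passes through a more flexible model.

\begin{definition}[Systems]
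A \emph{system} is a triple $(\mb D,\Omega,\mb\Sigma)$ in which the columns of $\mb D$ need not be normalized, $\mb D_\Omega$ has full column rank, and $\mb\Sigma\succeq0$ has range ${\rm span}(\mb D_\Omega)$. The columns of $\mb Y$ are i.i.d.\ $\mathcal N(0,\mb\Sigma)$. The system is \emph{standard} if $\mb D$ has unit-norm columns and $\mb\Sigma=\mb D_\Omega\mb D_\Omega\T$, which is the noiseless BMMV model. Its \emph{size} is the least $Q\ge2$ such that $M,N\le Q$ and all nonzero singular values of $\mb D_\Omega$ and $\mb\Sigma^{1/2}$ lie in $[1/Q,Q]$.
\end{definition}

\begin{definition}[Realization]
A system \emph{realizes} $(\pi_1,\pi_2,\pi_3)\in[0,1]^3$ at volume $E$ with error $\epsilon$ if, for each algorithm $a$,
\[
\Pr(\text{every run succeeds})\ge\pi_a-\epsilon,\qquad
\Pr(\text{some run succeeds})\le\pi_a+\epsilon .
\]
One system \emph{$\epsilon$-simulates} another if, at every volume, it realizes each triple realized by the other, with the error increased by at most $\epsilon$.
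\end{definition}

\section{Realizable Success Curves}\label{S3}

We first build a system on which the greedy selections themselves measure $E$, and which can fail only when the measurement falls in a chosen interval. We then combine such systems and convert the result into an incoherent matrix with an i.i.d.\ signal.

\subsection{Some Useful Lemmas}

The measurement rests on the sign of the inner product of two weakly correlated Gaussian matrices, which becomes more predictable as $E$ grows. Let $0<\rho\le1$ and $g\sim\mathcal N(0,1)$, and set
\[
\psi(x)=\Pr(|g|<\rho x),\qquad\phi_\rho(E)=\Ex\,\psi(\chi_{dE+2})\in(0,1).
\]

\begin{lemma}\label{vote}
(a) The function $\phi_\rho$ is increasing. If $dE+2\le\rho^{-2}$, then $\phi_\rho(E+1)-\phi_\rho(E)\ge\rho^2/200$.

(b) Fix $\mb W\in\R^{d\times E}$, and let $\mb Z,\mb Z'$ be independent standard Gaussian $d\times E$ matrices. Put $\mb F=\mb W+\mb Z$ and $t=\sign\langle\rho\mb F+\mb Z',\mb F\rangle$. Then
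\[
\|\Ex[t\mb F]-\phi_\rho(E)\mb W\|\le\|\mb W\|^2/\sqrt m .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{Avote}.\end{IEEEproof}

The next lemma is the core of the construction. We call its system a \emph{gate}.

\begin{lemma}\label{gate}
Let $\rho,\epsilon\in(0,1]$, $c\in[0,1]$ and $0<\Delta\le w\le1-\Delta$. Let $r\ge1$ be an integer and $\mathcal V$ a class of algorithms. There is a system of size $\poly(dr/(\epsilon\Delta))$, all of whose blocks have singular values in $[1,2]$, with the following property. At every volume $E$ with $\big||\phi_\rho(E)-c|-w\big|\ge\Delta$, it realizes with error $\epsilon$ the triple
\[
\pi_a=\begin{cases}1-2^{-r},&a\in\mathcal V\text{ and }|\phi_\rho(E)-c|<w,\\1,&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{Agate}.\end{IEEEproof}

A gate contains many pairs of nearly parallel correct blocks. The algorithm first selects one block from each pair, and we regard each choice as a vote. Two further correct blocks, the \emph{guards}, are arranged so that their scores move in opposite directions with the tally. The single wrong block beats both guards only when the tally is near a chosen value. If a guard is selected instead, the wrong block is never selected.

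\begin{lemma}\label{sum}
Suppose that finitely many systems, of sizes $Q_i$, realize triples $(\pi_a^{(i)})$ at volume $E$ with errors $\epsilon_i$. Their direct sum, with block diagonal $\mb D$ and $\mb\Sigma$, has size at most $\sum_iQ_i$. It realizes $(\prod_i\pi_a^{(i)})$ at volume $E$ with error $\sum_i\epsilon_i$.
\end{lemma}
\begin{IEEEproof}
The scores in a summand depend only on the selections made in that summand. Once its support is exhausted, its scores vanish, and by \eqref{lower} none of its blocks is selected while a correct block remains elsewhere. Thus a run on the sum, until it ends or first errs, interleaves runs on the summands. Every run on the sum succeeds if this holds for each summand, and some run succeeds only if this holds for each summand. The summands are independent, which gives the claim.
\end{IEEEproof}

The last two lemmas show that neither incoherence nor an i.i.d.\ signal restricts the possible curves. The first forces an initial sequence of selections by graded amplitudes, an idea used for OLS in \cite{SGIH}.

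\begin{lemma}\label{shield}
Let $\epsilon\in(0,1]$. Every system of size $Q$ whose blocks have singular values in $[1,2]$ is $\epsilon$-simulated by a system of size $\poly(Q/\epsilon)$ with orthonormal blocks and $d\mu_B\le\epsilon$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{Ashield}.\end{IEEEproof}

\begin{lemma}\label{cloud}
Let $\epsilon\in(0,1]$. Every system of size $Q$ with orthonormal blocks and $d\mu_B\le\epsilon$ is $\epsilon$-simulated by a standard system with $N=\poly(Q/\epsilon)$ and
\begin{equation}\label{nice}
\nu=0,\qquad d\mu_B\le\epsilon,\qquad M\le\epsilon N .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{Acloud}.\end{IEEEproof}

\subsection{Main Realization Results}

\begin{theorem}\label{main}
Let $d\ge1$ and $\epsilon\in(0,1]$, and let $(\pi_1,\pi_2,\pi_3)$ be an admissible triple of convergent sequences in $[0,1]$. There are a matrix $\mb D$ satisfying \eqref{nice} and a support $\Omega$ such that, in the noiseless BMMV model,
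\begin{equation}\label{mainineq}
|p_a(E)-\pi_a(E)|\le\epsilon\qquad\text{for all }E\ge1\text{ and }a=1,2,3 .
\end{equation}
This holds under every rule for resolving ties. If $n\ge1$ is such that $|\pi_a(E)-\pi_a(n+1)|\le\epsilon/5$ for all $a$ and all $E>n$, one can take $N=\poly(nd/\epsilon)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{Amain}.\end{IEEEproof}

For example, take $d=2$ and any $n$. There is one matrix of coherence at most $0.01$ on which, for $E\le n$, S-BOMP is reliable exactly at prime $E$, S-BOLS exactly at even $E$, and FS-BOLS exactly at odd $E$. None of them is reliable for $E>n$. The success probability is at least $0.99$ at the reliable volumes and at most $0.01$ at all others.

We now compare Theorem~\ref{main} with earlier results. The works \cite{DE,JR} show that more measurement vectors need not help, and \cite{LVM} shows that more samples can hurt. Theorem~\ref{main} gives arbitrarily many reversals, of nearly full height, at prescribed volumes. The construction in \cite{CMBK} controls the signs of finitely many increments of one curve by designing the data distribution. Here the signal law is fixed, and the values of three curves are controlled at all volumes.

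In relation to \cite{LWC}, the theorem shows that the reliable volumes need not form a window and that an upper limit need not come from noise. It also shows that no coherence bound independent of $k$ makes S-BOLS and FS-BOLS behave alike. Our matrices have $kd\mu_B>1$, so they lie outside the range of guarantees that require this product to be small, such as those of \cite{EKB,LWC}.

The phenomenon survives small noise and small perturbations of the matrix.

\begin{corollary}\label{noise}
Let $\mb D,\Omega$ be as constructed for Theorem~\ref{main}, and let $E_{\max}<\infty$. There is $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$ and every $\mb D'$ with $\|\mb D'-\mb D\|\le\sigma_0$, the success curves of $(\mb D',\Omega)$ at noise level $\sigma$ satisfy $|p_a(E)-\pi_a(E)|\le2\epsilon$ for all $E\le E_{\max}$.
\end{corollary}
\begin{IEEEproof}
In the construction, $\mb D_{\Omega\cup\{j\}}$ has full column rank for every $j$. Hence the scores at all states $\Theta\subseteq\Omega$ are continuous in the matrix and the data. Write $\mb N=\sigma\mb Z$, and fix $E$, $\mb X$ and $\mb Z$. A block that is not a maximizer at a given state is still not one when $(\mb D',\sigma)$ is close enough to $(\mb D,0)$. So every perturbed run, up to and including its first wrong selection, is an unperturbed run. The proof of Theorem~\ref{main} shows that all unperturbed runs succeed with probability at least $\pi_a(E)-\epsilon$, and that all fail with probability at least $1-\pi_a(E)-\epsilon$. Apply Fatou's lemma on these two events for each $E\le E_{\max}$.
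\end{IEEEproof}

\begin{remark}
Both the matrix and the support are designed, and we make no claim about random matrices or random supports. The inequality $M\le\epsilon N$ is obtained by appending wrong blocks in an orthogonal space. The remaining columns are linearly independent, so $\mb X$ is the unique block-sparsest solution at every volume. The failures are therefore due to the algorithms alone.
\end{remark}

\section{Data Volume Analysis}\label{S4}

This section shows that the convergence hypothesis of Theorem~\ref{main} is necessary, and that its dimensions must grow polynomially with $n$.

\subsection{Constraints Valid for Every Matrix}

\begin{theorem}\label{converse}
Consider any $\mb D$, $\Omega$ and $\sigma\ge0$. Let $K$ be the rank of $\mb D_\Omega\mb D_\Omega\T+\sigma^2\mb I$, so that $K\le kd$ if $\sigma=0$, and $K=M$ otherwise. For each algorithm $a$, the sequence $p_a(E)$ converges, and
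\begin{equation}\label{lip}
|p_a(E')-p_a(E)|\le K\ln(E'/E)\qquad\text{whenever }E'\ge E\ge2K .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{Aconverse}.\end{IEEEproof}

A uniform limit of convergent sequences is convergent. Theorems~\ref{main} and \ref{converse} therefore answer the question of the Introduction.

\begin{corollary}
Fix $d\ge1$. In the supremum norm, the closure of the set of noiseless triples $(p_1,p_2,p_3)$ is exactly the set of admissible triples of convergent sequences in $[0,1]$. The closure is unchanged if noise is allowed. It is also unchanged if only matrices with $\nu=0$ and $\mu\le\mu_0$ are allowed, for any fixed $\mu_0>0$.
\end{corollary}

\subsection{Sparsity Needed to Separate Data Volumes}

By \eqref{lip}, volumes whose ratio is close to one can behave differently only if the sparsity is large. The next theorem shows that, up to a polynomial, the ratios and the number of volumes are all that matter.

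\begin{theorem}\label{ratio}
Let $\delta,\epsilon\in(0,1]$ and $\sigma=0$.

(a) Let $E_1<\dots<E_n$ satisfy $E_{i+1}\ge(1+\delta)E_i$. Any admissible values $\pi_a(E_i)\in[0,1]$ are attained within $\epsilon$ by some support and some matrix satisfying \eqref{nice} with $N=\poly(nd/(\delta\epsilon))$.

(b) If $E<E'\le(1+\delta)E$ and $|p_a(E')-p_a(E)|\ge1/2$, then $kd\ge1/(2\delta)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{Aratio}.\end{IEEEproof}

With $\delta=1/n$, part (b) shows that a jump of height $1/2$ between $n$ and $n+1$ requires $kd\ge n/2$. With $\delta=1$, part (a) shows that sparsity polynomial in $n$ suffices to alternate between success and failure along $E=2,4,\dots,2^n$.

\section{Conclusions}\label{S5}

We have classified, up to uniform approximation, the ways in which the success probabilities of S-BOMP, S-BOLS and FS-BOLS can depend on the data volume. Convergence is the only constraint. For $d\ge2$ the three curves are unrelated, even for i.i.d.\ Gaussian signals, orthonormal blocks and arbitrarily small coherence. The exponents in our size bounds are large and have not been optimized. We leave open the exact sparsity needed to realize all patterns on $\{1,\dots,n\}$, and whether arbitrary curves persist when $kd\mu_B$ is bounded by an absolute constant.

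\appendix

\subsection{Proof of Lemma~\ref{vote}}\label{Avote}

\begin{IEEEproof}
(a) We have $\phi_\rho(E)=\Pr(g^2<\rho^2\chi^2_{m+2})$, which increases with $m$. With a further independent $g'\sim\mathcal N(0,1)$, the increment is at least
\[
\Pr\big(\rho^2\chi_{m+2}^2\le g^2<\rho^2\chi_{m+2}^2+\rho^2g'^2\big).
\]
Markov's inequality gives $\Pr(\rho^2\chi^2_{m+2}\le2)\ge1/2$. Also $\Pr(|g'|\ge1)>0.3$, and the density of $g^2$ exceeds $0.05$ on $(0,3]$. So the increment is at least $0.0075\rho^2$.

(b) Given $\mb F$, the sign $t$ is distributed as $\sign(\rho\|\mb F\|+g)$. Hence $\Ex[t\mb F]=\Ex[\psi(\|\mb F\|)\mb F]$. We evaluate this by a classical identity \cite{Bock}, whose proof we recall. Put $\lambda=\|\mb W\|^2/2$ and
\[
L_n=\sum_{i\ge0}e^{-\lambda}\frac{\lambda^i}{i!}\,\Ex\,\psi(\chi_{n+2i}).
\]
By the Poisson representation of the noncentral chi-squared law, $L_n=\Ex\,\psi(\|\mb w+\mb z\|)$ for standard Gaussian $\mb z\in\R^n$ and any $\mb w$ of norm $\|\mb W\|$. Differentiating $L_m$ in $\mb W$, once through the Gaussian density and once through the series, gives
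\[
\Ex[\psi(\|\mb F\|)(\mb F-\mb W)]=(L_{m+2}-L_m)\mb W .
\]
Thus $\Ex[t\mb F]=L_{m+2}\mb W$.

The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi\le1$. Hence $|\psi(x)-\psi(y)|\le|x-y|/y$ for $x\ge0$ and $y>0$. Since $\Ex\chi_{m+2}^{-2}=1/m$, we get $|L_{m+2}-\phi_\rho(E)|\le\|\mb W\|\,\Ex\chi_{m+2}^{-1}\le\|\mb W\|/\sqrt m$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{gate}}\label{Agate}

\begin{IEEEproof}
\emph{Step 1: The matrix.} Set
\[
b=\frac{\epsilon}{8\sqrt d},\quad q=\Big\lceil\Big(\frac{96}{b\epsilon\Delta}\Big)^4\Big\rceil,\quad\kappa=q^{-1/4},\quad J=q+r,\quad B=\frac{40J\sqrt d}{\epsilon},\quad\tau=\frac{\epsilon\Delta}{1000JB^2}.
\]
None of these depends on $E$. Let $\omega_j=1/(\kappa q)\le1$ for $j\le q$, and $\omega_j=1$ for $q<j\le J$. Take an orthonormal basis $\mb u,\mb e,\mb f_0,\mb f_1,\dots,\mb f_J,\mb h_1,\dots,\mb h_J$ of $\R^{2J+3}$, and put
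\[
\mb v=\mb f_0-\tau(1+\tau^6)\sum_{j=1}^J\omega_j\mb h_j,\qquad
\Gamma^2=2+\tau^8(1+\tau^6)\sum_{j=1}^J\omega_j^2 .
\]
The correct blocks are the $J$ \emph{voting pairs} $(\mb h_j\pm\tau^3\mb f_j)\otimes\mb I_d$ and the two \emph{guards} $(\mb u\pm\mb v)\otimes\mb I_d$.

Let $\lambda_a=1+\tau^5w$ for $a\in\mathcal V$, and $\lambda_a=1-\tau^5w$ otherwise. Put $\xi=\lambda_3/\lambda_2$, and define $\beta>0$ by $\sqrt{1+\beta^2}=\Gamma/\lambda_2$. For $d\ge2$ let
\[
\mb S=\diag\big(\xi,\sqrt{2-\xi^2},1,\dots,1\big),\qquad
\mb O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\oplus\mb I_{d-2}.
\]
For $d=1$ we have $\xi=1$, and we let $\mb S=\mb O=1$. In both cases $\mb S\mb O$ has unit-norm columns and $\|\mb S-\mb I\|_2\le4\tau^5$. The only wrong block is
\[
(\mb u+\beta\mb e)\otimes(\lambda_1/\xi)\mb S\mb O .
\]
Since $1.4\le\sqrt{1+\beta^2}\le1.5$, all blocks have singular values in $[1,2]$.

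\emph{Step 2: The signal.} Let $\mb Z,\mb Z_0,\mb Z_j,\mb Z_j'$ $(1\le j\le J)$ be independent standard Gaussian $d\times E$ matrices. Define
\begin{align*}
\mb U&=\diag(1,\tau,\dots,\tau)\mb Z,&\mb F_0&=-(c+r)\mb U+\tau\mb Z_0,\\
\mb F_j&=\kappa\mb U+\mb Z_j,&\mb H_j&=\rho\mb F_j+\mb Z_j'&&(1\le j\le q),\\
\mb F_j&=\mb U+\tau\mb Z_j,&\mb H_j&=\mb Z_j'&&(q<j\le J).
\end{align*}
For $\mb x\in\R^{2J+3}$ write $\mb Y_{\mb x}=(\mb x\otimes\mb I_d)\T\mb Y$, and define $\mb R_{\mb x}$ likewise for the residual $\mb R=\mb P_\Theta^\perp\mb Y$. We specify $\mb Y$ by
\[
\mb Y_{\mb h_j}=\mb H_j,\quad\mb Y_{\mb f_j}=\tau^2\mb F_j\ \ (j\ge1),\qquad\mb Y_{\mb u}=\tau\mb U,\quad\mb Y_{\mb f_0}=\tau^6\mb F_0,\quad\mb Y_{\mb e}=\mb 0 .
\]
Its columns are i.i.d.\ Gaussian, with a covariance that does not depend on $E$. The $2J+2$ standard matrices can be recovered linearly from $\mb Y$, with coefficients $O(\tau^{-7})$. The $2J+2$ vectors defining the correct blocks span $\mb e^\perp$, and they express its orthonormal basis with coefficients $O(\tau^{-3})$. We have therefore defined a system of size $\poly(d/\tau)=\poly(dr/(\epsilon\Delta))$.

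\emph{Step 3: A likely event.} Fix $E$ as in the lemma. Define the votes $t_j=\sign\langle\mb H_j,\mb F_j\rangle$, which are almost surely nonzero, and put
\[
\mb V=\mb F_0+\sum_{j=1}^J\omega_j(t_j\mb F_j-\tau\mb H_j),\qquad
\theta=\phi_\rho(E)-c+\sum_{j>q}(t_j-1).
\]
The last $r$ votes are independent fair signs. If one of them is $-1$, then $\theta\le-1$. Consequently,
\begin{equation}\label{theta}
\begin{cases}|\theta|\le w-\Delta,&\text{if }|\phi_\rho(E)-c|<w\text{ and }t_{q+1}=\dots=t_J=1,\\|\theta|\ge w+\Delta,&\text{otherwise.}\end{cases}
\end{equation}
Next,
\[
\mb V-\theta\mb U=\Big[\frac1{\kappa q}\sum_{j=1}^qt_j\mb F_j-\phi_\rho(E)\mb U\Big]+\tau\Big[\mb Z_0+\sum_{j>q}t_j\mb Z_j-\sum_{j=1}^J\omega_j\mb H_j\Big].
\]
We have $\Ex\|\mb U\|^2\le m$ and, for $j\ge1$, $\Ex\|\mb F_j\|^2\le2m$ and $\Ex\|\mb H_j\|^2\le3m$. Given $\mb U$, the terms $t_j\mb F_j$ with $j\le q$ are i.i.d. By Lemma~\ref{vote}(b), the conditional mean of the first bracket has norm at most $\kappa\|\mb U\|^2/\sqrt m$. Its mean squared deviation from that conditional mean is at most $2m/(\kappa^2q)=2\kappa^2m$. Hence
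\begin{equation}\label{meanV}
\Ex\|\mb V-\theta\mb U\|\le(3\kappa+4J\tau)\sqrt m\le b\epsilon\Delta\sqrt m/16 .
\end{equation}
Each of the following four statements fails with probability at most $\epsilon/4$:
\begin{gather*}
\|\mb V-\theta\mb U\|\le b\Delta\sqrt m/4,\qquad\|\mb U\|\ge b\sqrt m,\qquad\min_j\|\mb H_j\|\ge\sqrt m/B,\\
\max\Big\{\|\mb Z\|,\ \max_{j\ge0}\|\mb F_j\|,\ \max_{j\ge1}\|\mb H_j\|\Big\}\le B\sqrt m .
\end{gather*}
The first follows from \eqref{meanV}. The second follows from \eqref{smallball} applied to the first row of $\mb Z$, and the third from \eqref{smallball} and a union bound. The fourth follows from Markov's inequality, since the second moments sum to at most $8J^2m$. We work on the intersection of the four events. There
\begin{equation}\label{good}
\|\mb V-\theta\mb U\|\le\Delta\|\mb U\|/4,\qquad\sqrt m/B\le\|\mb U\|\le\|\mb Z\|\le B^2\|\mb U\| .
\end{equation}

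\emph{Step 4: The first $J$ iterations.} Consider a state that contains only voting blocks, at most one from each pair. The pairs lie in mutually orthogonal subspaces. In an untouched pair, the scores are $\|\mb H_j\pm\tau^5\mb F_j\|$, divided by $\sqrt{1+\tau^6}$ if $a\ne1$. The larger one belongs to the sign $t_j$ and is at least $\sqrt m/(2B)$.

Suppose that the block of sign $t_j$ has been selected from pair $j$. The remaining direction in the plane of $\mb h_j,\mb f_j$ is $\mb n_j=(\mb f_j-t_j\tau^3\mb h_j)/\sqrt{1+\tau^6}$. Therefore
\begin{equation}\label{resid}
\mb R_{\mb n_j}=\frac{\tau^2(\mb F_j-t_j\tau\mb H_j)}{\sqrt{1+\tau^6}},\qquad
\mb R_{\mb h_j}=-\frac{\tau^5(t_j\mb F_j-\tau\mb H_j)}{1+\tau^6}.
\end{equation}
Every score of the other block of the pair is then at most $\|\mb R_{\mb n_j}\|\le2\tau^2B\sqrt m$.

For touched and untouched pairs alike, $\|\mb R_{\mb h_j}\|\le B\sqrt m$. So $\|\mb R_{\mb v}\|\le3\tau JB\sqrt m$, while $\|\mb R_{\mb u}\|\le\tau B\sqrt m$. The guards and the wrong block have projected Gram matrices $\succeq\mb I$, so by \eqref{compare} their scores are at most $4\tau JB\sqrt m<\sqrt m/(2B)$. By induction, the first $J$ selections of every run are the blocks of signs $t_1,\dots,t_J$, in some order.

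\emph{Step 5: Iteration $J+1$.} By \eqref{resid}, we now have $\mb R_{\mb u}=\tau\mb U$ and $\mb R_{\mb v}=\tau^6\mb V$. Both guards have projected Gram matrix $\Gamma^2\mb I$. For $a=2,3$, multiply all scores by $\Gamma\le2$, which does not affect the selection. For every $a$, the larger guard score is then
\[
\tau\max_\pm\|\mb U\pm\tau^5\mb V\|=\tau\|\mb U\|(1+\tau^5\gamma),\qquad\text{where }\gamma\ge0\text{ and }\big|\gamma-|\theta|\big|\le\Delta/4,
\]
by \eqref{good}. It exceeds the scores of the remaining voting blocks, because $4\tau^2B\sqrt m<\tau\|\mb U\|$.

The wrong block is orthogonal to all selected blocks. By \eqref{scores}, its score is $\tau\|\mb S_a\mb U\|$, where
\[
\mb S_1=(\lambda_1/\xi)\mb S,\qquad\mb S_2=\lambda_2\mb I,\qquad\mb S_3=\lambda_2\mb S .
\]
Each $\mb S_a$ is diagonal with first entry $\lambda_a$, and $\|\mb S_a-\lambda_a\mb I\|_2\le10\tau^5$. All rows of $\mb U$ except the first carry a factor $\tau$. Thus
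\[
\|(\mb S_a-\lambda_a\mb I)\mb U\|\le10\tau^6\|\mb Z\|\le\tau^5\Delta\|\mb U\|/4 .
\]
The score of the wrong block is therefore $\tau\|\mb U\|(1+\tau^5\gamma')$, where $|\gamma'-w|\le\Delta/4$ if $a\in\mathcal V$, and $\gamma'\le-w+\Delta/4<0$ otherwise. If $a\in\mathcal V$ and the first case of \eqref{theta} holds, then $\gamma'>\gamma$ and every run fails. In all other cases $\gamma'<\gamma$, and every run selects a guard.

\emph{Step 6: The remaining iterations.} Consider any state $\Theta\subsetneq\Omega$ that contains a guard. Write $\mb P_\Theta^\perp(\mb u\otimes\mb I_d)=\tilde{\mb u}\otimes\mb I_d$. If $\mb R_{\mb u}=\mb 0$, the wrong block has score zero and is not selected.

Otherwise $\tilde{\mb u}\ne\mb0$. Since the guards sum to $2\mb u\otimes\mb I_d$, the other guard is unselected and projects to $2\tilde{\mb u}\otimes\mb I_d$. Its score is $2\|\mb R_{\mb u}\|$ for $a=1$, and $\|\mb R_{\mb u}\|/\|\tilde{\mb u}\|$ for $a=2,3$. The score of the wrong block is at most $1.1\|\mb R_{\mb u}\|$ for $a=1$. For $a=2,3$, since $\|\tilde{\mb u}\|\le1$, it is at most
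\[
\frac{1.1\|\mb R_{\mb u}\|}{\sqrt{\|\tilde{\mb u}\|^2+\beta^2}}\le\frac{1.1}{1.4}\cdot\frac{\|\mb R_{\mb u}\|}{\|\tilde{\mb u}\|}.
\]
So the wrong block is never selected, and the run succeeds.

In summary, outside an event of probability at most $\epsilon$, a run fails exactly when $a\in\mathcal V$, $|\phi_\rho(E)-c|<w$ and $t_{q+1}=\dots=t_J=1$. The last condition has probability $2^{-r}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{shield}}\label{Ashield}

\begin{IEEEproof}
Let $K=\lceil256/\epsilon^2\rceil$ and $\tau=\epsilon^2/(240Q^2K)$. For each block $j$, correct or wrong, put $\mb A_j=2K^{-1/2}\mb D_{[j]}$ and $\mb C_j=(\mb I-\mb A_j\T\mb A_j)^{1/2}$. Enlarge the measurement space by mutually orthogonal orthonormal blocks $\mb B_{j,1},\dots,\mb B_{j,K}$ for each $j$, and add them to the matrix as correct blocks. Replace $\mb D_{[j]}$ by
\[
\mb D'_{[j]}=\mb A_j+K^{-1/2}\sum_{i=1}^K\mb B_{j,i}\mb C_j,
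\]
which is declared correct if $\mb D_{[j]}$ was. All blocks are now orthonormal, and $d\mu_B\le\max\{16/K,K^{-1/2}\}\le\epsilon$. With new independent standard Gaussian $d\times E$ matrices $\mb Z,\mb Z_{j,i}$, let
\[
\mb Y'=\tau\mb Y+\sum_{j,i}\mb B_{j,i}\big((-1)^ii\,\mb Z+\tau\mb Z_{j,i}\big).
\]
The covariance of a column has the required range, and its nonzero eigenvalues are at least $(\tau/Q)^2$. The matrix of correct blocks is block triangular and has a left inverse of norm at most $1+Q\sqrt K$. Polynomial upper bounds on both matrices are immediate, so the new system has size $\poly(Q/\epsilon)$.

The mean of $2\|\mb Y\|+\sum_{j,i}\|\mb Z_{j,i}\|$ is at most $3Q^2K\sqrt m$. By Markov's inequality and \eqref{smallball}, with probability at least $1-\epsilon$,
\begin{equation}\label{shieldgood}
\tau\Big(2\|\mb Y\|+\sum_{j,i}\|\mb Z_{j,i}\|\Big)\le\frac{\epsilon\sqrt m}{40}\le\frac{\|\mb Z\|}{10}.
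\end{equation}
Assume \eqref{shieldgood}. Consider a state in which no $\mb D'_{[j]}$ is selected and, for each $j$, the unselected added blocks are $\mb B_{j,1},\dots,\mb B_{j,l_j}$. Suppose that $l=\max_jl_j\ge1$.

The scores of an unselected $\mb B_{j,i}$ lie within $\|\mb Z\|/10$ of $i\|\mb Z\|$. The block $\mb D'_{[j]}$ projects to $\mb A_j+K^{-1/2}\sum_{i\le l_j}\mb B_{j,i}\mb C_j$, whose Gram matrix is $\succeq(4/K)\mb I$. Using \eqref{compare} and $|\sum_{i\le l_j}(-1)^ii|\le l$, we see that each of its scores is at most
\[
\frac{\sqrt K}2\bigg(\frac{4\tau\|\mb Y\|}{\sqrt K}+\frac{l\|\mb Z\|+\tau\sum_i\|\mb Z_{j,i}\|}{\sqrt K}\bigg)\le\Big(\frac l2+\frac1{10}\Big)\|\mb Z\|<\Big(l-\frac1{10}\Big)\|\mb Z\| .
\]
So the next selection is some $\mb B_{j,l}$ with $l_j=l$. By induction, every run first selects all added blocks. The projected blocks are then the $\mb A_j$, and the residual is $\tau\mb Y$. This is the original problem with the matrix and the data multiplied by positive constants, and it has the same runs.
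\end{IEEEproof}

\subsection{Proof of Lemma~\ref{cloud}}\label{Acloud}

\begin{IEEEproof}
Let $\Lambda=\lceil(2Q/\epsilon)^{15}\rceil$ and $K=\Lambda^3$. The coefficient covariance $\mb C=\mb D_\Omega^\dagger\mb\Sigma(\mb D_\Omega^\dagger)\T$ satisfies $\mb C\succeq Q^{-4}\mb I$, so $\mb L=(\Lambda^2\mb C-\mb I)^{1/2}$ is defined. For $j\in\Omega$ put $\mb A_j=K^{-1/2}\mb D_\Omega\mb L_{[j]}$. Since $\mb D_\Omega\mb L^2\mb D_\Omega\T\preceq\Lambda^2\mb\Sigma$,
\[
\|\mb A_j\|_2\le Q\Lambda^{-1/2}\le\epsilon/2 .
\]
Enlarge the measurement space by mutually orthogonal orthonormal blocks $\mb B_{j,i}$ $(j\in\Omega,\ 1\le i\le K)$. Keep the old blocks, and add the correct blocks $\mb A_j+\mb B_{j,i}\mb C_j$, where $\mb C_j=(\mb I-\mb A_j\T\mb A_j)^{1/2}$. All blocks are orthonormal, $d\mu_B\le\epsilon$, and the columns of the correct blocks are linearly independent.

Give the old and new correct blocks independent standard Gaussian coefficients $\mb X_\Omega$ and $\mb X_{j,i}$. The measurements of this standard system are
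\[
\mb Y'=\mb Y^*+\sum_{j,i}\mb B_{j,i}\mb C_j\mb X_{j,i},\qquad\mb Y^*=\mb D_\Omega\mb X^*,\qquad\mb X^*=\mb X_\Omega+K^{-1/2}\sum_{j,i}\mb L_{[j]}\mb X_{j,i}.
\]
The columns of $\mb X^*$ have covariance $\mb I+\mb L^2=\Lambda^2\mb C$. Thus $\mb Y^*/\Lambda$ has exactly the law of the original $\mb Y$. Each of the bounds
\[
\min_{j\in\Omega}\|\mb X^*_{<j>}\|\ge\frac{\epsilon\Lambda\sqrt m}{6Q^3},\qquad
\|\mb Y^*\|\le\Lambda Q\sqrt{3Qm/\epsilon},\qquad
\max_{j,i}\|\mb X_{j,i}\|\le\sqrt{\Lambda m}
\]
fails with probability at most $\epsilon/3$. For the first use \eqref{smallball}, and for the second use Markov's inequality. For the third, $\Ex(\chi_m^2/m)^4\le105$ bounds the failure probability by $105QK/\Lambda^4\le\epsilon/3$.

Assume all three bounds, and consider a state $\Theta\subsetneq\Omega$. The old blocks have the same scores as in the original system with data $\mb Y^*$. By \eqref{compare} and \eqref{lower}, one of them has score at least $\epsilon\Lambda\sqrt m/(6Q^5)$. A new block has projected Gram matrix $\succeq\mb C_j^2\succeq\mb I/4$, so its scores are at most
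\[
2\big(\|\mb A_j\|_2\|\mb Y^*\|+\|\mb X_{j,i}\|\big)\le6Q^{5/2}\sqrt{\Lambda m/\epsilon}<\frac{\epsilon\Lambda\sqrt m}{6Q^5}.
\]
Every run therefore follows a run of the original system until it errs or exhausts $\Omega$. In the latter case, the residual lies from then on in the span of the $\mb B_{j,i}$. All wrong blocks then have score zero, and the run succeeds. This proves the simulation claim.

Finally, let $M_1$ be the present number of rows, and let $n_1=\max\{M_1,\lceil(8/\epsilon)^4\rceil\}$. There are $\lceil2n_1/\epsilon\rceil$ unit vectors in $\R^{n_1}$ whose pairwise inner products are at most $\epsilon$ in absolute value. Indeed, by Hoeffding's inequality, normalized random sign vectors fail to qualify with probability at most $(3n_1/\epsilon)^2e^{-n_1\epsilon^2/2}<1$. Append their Kronecker products with $\mb I_d$ as wrong blocks, in $n_1d$ new coordinates. Their scores are always zero, so they are never selected. Now $M\le2n_1d\le\epsilon N$ and $N=\poly(Q/\epsilon)$.
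\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}}\label{Amain}

\begin{IEEEproof}
An $n$ as in the statement exists by convergence. Let $\rho^{-2}=dn+2$ and $\Delta=\rho^2/400$. By Lemma~\ref{vote}(a), $\phi_\rho(E+1)-\phi_\rho(E)\ge2\Delta$ for $E\le n$. Partition the positive integers into $I_i=\{i\}$ for $i\le n$ and $I_{n+1}=\{E:E>n\}$. Put
\[
(c_i,w_i)=(\phi_\rho(i),\Delta)\quad(i\le n),\qquad(c_{n+1},w_{n+1})=\big(1,\ 1-\phi_\rho(n+1)+\Delta\big).
\]
Then $\Delta\le w_i\le1-\Delta$. Moreover, $|\phi_\rho(E)-c_i|$ is at most $w_i-\Delta$ for $E\in I_i$, and at least $w_i+\Delta$ for $E\notin I_i$.

Let $r=\lceil\log_2(5/\epsilon)\rceil$. The numbers $(1-2^{-r})^l$, $1\le l\le r2^r$, decrease from $1-2^{-r}$ to below $e^{-r}$ in steps of at most $2^{-r}$. So they approximate every point of $[0,1]$ within $\epsilon/5$.

For each $i\le n+1$ and each class $\mathcal V$, choose such an $l$ for the value $\pi_a(i)$, $a\in\mathcal V$. Take $l$ copies of the gate of Lemma~\ref{gate} with parameters $\rho,c_i,w_i,\Delta,r,\mathcal V$ and error $\epsilon/(15(n+1)r2^r)$. There are at most $3(n+1)r2^r$ gates in all. By Lemma~\ref{sum}, their direct sum has size $\poly(nd/\epsilon)$ and realizes $(\pi_a(i))$ at every $E\in I_i$ with error $2\epsilon/5$. By the choice of $n$, it realizes $(\pi_a(E))$ at every $E$ with error $3\epsilon/5$.

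Apply Lemma~\ref{shield} and then Lemma~\ref{cloud}, both with parameter $\epsilon/5$. The result is a standard system that satisfies \eqref{nice}, has $N=\poly(nd/\epsilon)$, and realizes $(\pi_a(E))$ at every $E$ with error $\epsilon$. This implies \eqref{mainineq} under every rule for ties.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{converse}}\label{Aconverse}

\begin{IEEEproof}
\emph{Convergence.} By \eqref{scores}, the difference of two squared scores at a given state has the form $\sum_{e=1}^Ef(\mb Y_e)$. Here $\mb Y_e$ are the i.i.d.\ columns of $\mb Y$, and $f$ is a quadratic form that does not depend on $E$. Success is determined by the signs, in $\{-1,0,1\}$, of finitely many such sums.

If $f(\mb Y_1)=0$ almost surely, the sign is zero. If $\Ex f(\mb Y_1)\ne0$, the sign converges almost surely to a constant. The remaining forms have mean zero and positive variance. Their sums, divided by $\sqrt E$, converge jointly in law to a Gaussian vector whose coordinates are almost surely nonzero. Hence the vector of all signs converges in law, and $p_a(E)$ converges.

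\emph{The bound \eqref{lip}.} Write $\mb Y=\mb L\mb Z$ with $\mb L$ fixed and $\mb Z\in\R^{K\times E}$ standard Gaussian. Success depends only on $\mb S=\mb Z\mb Z\T/\|\mb Z\|^2$, through a set that does not depend on $E$. If $K=1$, then $\mb S$ is constant and there is nothing to prove. Let $K\ge2$.

For $E\ge K$, the Wishart matrix $\mb W=\mb Z\mb Z\T/2$ has density
\[
\frac{\det(\mb W)^{(E-K-1)/2}e^{-{\rm tr}\,\mb W}}{\pi^{K(K-1)/4}\prod_{i=0}^{K-1}\Gamma((E-i)/2)},
\]
and this is a probability density for every real $E>K-1$ \cite{Muirhead}. Integrate out the trace. On the positive definite matrices of trace one, $\mb S$ then has density $\det(\mb S)^{(x-K-1)/2}e^{-h(x)}$ at $x=E$, where
\[
h(x)=\sum_{i=0}^{K-1}\ln\Gamma\Big(\frac{x-i}2\Big)-\ln\Gamma\Big(\frac{Kx}2\Big)+\text{const}.
\]
These densities form an exponential family in the real parameter $x>K-1$. So $p_a$ extends to a smooth function of $x$, with
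\[
p_a'(x)={\rm Cov}_x\big(\mb 1_{\rm success},\tfrac12\ln\det\mb S\big),\qquad{\rm Var}_x\big(\tfrac12\ln\det\mb S\big)=h''(x).
\]
We have $1/y\le(\ln\Gamma)''(y)\le1/y+1/y^2$ for $y>0$. For $x\ge2K$ this gives
\[
h''(x)\le\sum_{i=0}^{K-1}\Big(\frac{i}{2x(x-i)}+\frac1{(x-i)^2}\Big)\le\frac{K(K-1)/2+4K}{x^2}\le\frac{4K^2}{x^2}.
\]
An indicator has variance at most $1/4$, so $|p_a'(x)|\le K/x$ by the Cauchy--Schwarz inequality. Integration from $E$ to $E'$ gives \eqref{lip}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{ratio}}\label{Aratio}

\begin{IEEEproof}
(a) For each $i$, let $\rho_i^{-2}=4dE_i$. By Lemma~\ref{vote}(a), every increment of $\phi_{\rho_i}$ on $\{1,\dots,2E_i\}$ is at least $1/(800dE_i)$. At least $\delta E_i/2$ of these increments separate $E_i$ from any other $E_{i'}$. Hence
\[
|\phi_{\rho_i}(E_{i'})-\phi_{\rho_i}(E_i)|\ge\delta/(1600d),\qquad i'\ne i .
\]
Repeat the construction of Appendix~\ref{Amain}, using for the volume $E_i$ gates with $\rho=\rho_i$, $c=\phi_{\rho_i}(E_i)$ and $w=\Delta=\delta/(3200d)$. The size bound in Lemma~\ref{gate} does not involve $\rho$, so $N=\poly(nd/(\delta\epsilon))$.

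(b) If $E\ge2kd$, then \eqref{lip} gives $1/2\le kd\ln(1+\delta)\le kd\delta$. If $E<2kd$, then $1\le E'-E\le\delta E<2kd\delta$.
\end{IEEEproof}

\end{document}
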